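# Hard-of-Hearing Parrots: What experts add to memorization when the cue is noisy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) transformer of width $m$ can memorize $n$ labelled Gaussian sequences with about as many total parameters as a dense transformer, while activating only about $\sqrt{nm}$ of them (Jelassi et al., 2024). That result queries the model on exact copies of the stored inputs. We study how far it extends to cues that have a fixed correlation $\rho=\cos\theta<1$ with a stored input.

Suppose that $k=K^{\sin^2\varphi}$ of the $K$ experts are active, and that the shared parameters are too few to hold the labels. A one-layer MoE can then recall $K^{\cos^2((\theta-\varphi)_+)\pm o(1)}$ times as many labels as one expert, up to logarithmic factors. We prove that this exponent is optimal, for arbitrary experts and learned routers, in three settings:

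1. one layer, any router, and expert outputs of subpolynomial size relative to the margin;
2. one layer, decorrelated routing (for instance, no group of experts fires together more often than by chance), and any way of combining the experts;
3. any depth, decorrelated routing, and $k$ up to an explicit power of $K$.

In these settings a constant $k$ makes $K$ experts worth only $K^{\rho^2+o(1)}$. In the first two, matching a dense model at equal total size takes about $K^{1-\rho^2}$ active experts. In the first, with a linear router, the optimal active size becomes $m(n/m)^{1/(1+\rho)}$, up to $n^{o(1)}$ factors.

## 1 Introduction

An MoE layer stores many MLPs and runs a few of them on each input, so a model can grow without a matching growth in computation. Jelassi et al. (2024) asked what the idle parameters are good for, and their answer was memorization. They constructed a one-layer MoE with $K$ experts that fits $n$ labelled Gaussian sequences with $\tilde O(n/K+Km)$ active and $\tilde O(n+Km)$ total parameters. A dense model needs $\tilde\Omega(n)$. In this sense, $K$ experts hold $K$ times as much as one.

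Their construction files each example under one expert, and the query must reach that expert. A perturbed query may be sent elsewhere, so the information has to be stored more than once. A dense model has no such problem. In this work we measure the cost. We keep the data distribution of Jelassi et al. and change only the query, which becomes a $\rho$-correlated copy of a stored sequence. Write $\rho=\cos\theta$, and let $k=K^{\sin^2\varphi}$ experts be active, where $\theta,\varphi\in[0,\pi/2]$. The central quantity is the *effective number of experts*

$$M=\begin{cases}K^{\cos^2(\theta-\varphi)}&\text{if }\varphi<\theta,\text{ that is, }k<K^{1-\rho^2},\\ K&\text{otherwise.}\end{cases}\tag{1}$$

We first show that ReLU experts with about $n/M$ parameters each, behind a linear router, are enough (Section 3.2). This construction and the curve (1) adapt known results on near neighbor search.

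Our main contribution is the converse (Section 3.3). Experts need not store lists of examples. They can superpose examples or split a label among themselves, and in a deep model they can steer later routers. We allow all of this, and prove that $M$ cannot be beaten at any depth if the routing is decorrelated and $k\le K^{\rho^2(1-\rho^2)/(1+3\rho^2)}$. For one layer we remove the restriction on $k$. We also treat one layer with an arbitrary router, provided that the experts' outputs are added and are of subpolynomial size relative to the margin. With no assumption on routing or outputs, we show that for fixed $k$ the experts are worth at most $K^{1-(1-\rho^2)/k+o(1)}$.

Finally, we revisit the comparison with dense models (Section 3.4). The table shows the least number of active parameters for one layer with a linear router, up to $n^{o(1)}$ factors. The last two rows use the assumption on expert outputs. Each entry tends to $\sqrt{nm}$ as $\rho\to1$ and to the dense value $n$ as $\rho\to0$.

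| Constraint | Active parameters | Attained at |
|---|---|---|
| top-1 routing | $m(n/m)^{1/(1+\rho^2)}$ | $k=1$ |
| total size $n^{1+o(1)}$ | $m(n/m)^{1/(1+\rho^2)}$ | $k\approx K^{1-\rho^2}$ |
| any $k$, any total size | $m(n/m)^{1/(1+\rho)}$ | $k\approx K^{(1-\rho)/2}$ |

## 2 Related work

**Mixture of Experts and memorization.** The capacity theorems of Koyuncu (2023) and Jelassi et al. (2024) concern exact queries. Allen-Zhu and Li (2024) measure the knowledge capacity of trained MoEs, and Wong et al. (2026) relate capacity to load balance. Using many small experts is known to help loss (Krajewski et al., 2024) and expressivity (Boix-Adserà and Rigollet, 2025). Boix-Adserà (2025) shows that narrow sparse layers cannot approximate the identity on Gaussian inputs. Sun et al. (2026) find that modular routing can improve robustness to feature noise. Our labels are random, so there is no modular structure to exploit.

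**Near neighbor search.** Recall from a noisy address goes back at least to Kanerva (1988), and Baykal et al. (2022) model routing as locality-sensitive hashing. After a change of variables, (1) is the time–space trade-off of Andoni et al. (2017); see also Becker et al. (2016) and Christiani (2017). The matching lower bounds of Andoni et al. cover data-independent *lists of points*, one memory probe, and two probes into very small cells.

For cells with arbitrary contents, the closest work is Panigrahy et al. (2010), who study our task on the Boolean cube. For $k$ probes, their Theorem 1.5 bounds the exponent in (1) by $k\rho^2$ and by $1-(1-\rho^2)/(2k)$. The exponent $\rho^2$ at $k=1$ is therefore theirs. Both bounds become trivial as $k$ grows, and they conjecture that this decay is an artifact. Under our assumptions we remove the decay and reach the exact exponent for polynomially many probes. Without assumptions we replace $2k$ by $k$. Our lower-bound proofs apply unchanged on the cube.

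**Techniques.** The use of hypercontractivity follows Motwani et al. (2007), and the sampling of memory cells follows Panigrahy et al. (2010). We combine these with spread set systems (Alweiss et al., 2021; Frankston et al., 2021). Sunflower-type arguments were used earlier to replace queries by samples in property testing (Fischer et al., 2015). Storing a group of equally labelled points in one neuron is an idea of Bubeck et al. (2021).

## 3 Theory: capacity under noisy cues

### 3.1 Setting

Fix $\rho\in(0,1)$ and put $s=\sqrt{1-\rho^2}$. Constants $C,c$ may depend on $\rho$. We assume $K\ge2$, and write $U\lesssim V$ for $U\le e^{C\sqrt{\ln K}}\,V$.

**Definition 3.1 (Noisy recall).** The data are independent sequences $x^1,\dots,x^n\in\mathbb R^{N\times m}$ with i.i.d. standard Gaussian entries, and independent uniform labels $y_i\in\{\pm1\}$. A *cue* for $x$ is $z=\rho x+s\xi$, where $\xi$ is a fresh standard Gaussian. Let $z^i$ be a cue for $x^i$. The *error* of a function $f$ is $\frac1n\sum_i\mathbb P(y_if(z^i)\le0)$, and its *hinge loss* is $\frac1n\sum_i\mathbb E(1-y_if(z^i))_+$. Both are taken over the cues.

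The error is at most the hinge loss. Our lower bounds hold for the following abstraction of an MoE with finite-precision parameters.

**Definition 3.2 (Routed model).** The parameters are a shared string $w_0$ of $S$ bits and $K$ experts $w_1,\dots,w_K$ of $B\ge\log_2K$ bits each. On input $z$, a fixed procedure reads $w_0$, then reads at most $k$ experts one after another, and outputs $f(z)\in\mathbb R$. Each step is an arbitrary measurable function of $z$ and of everything read so far. The set $R(z)$ of experts read is the *route*. The model is *non-adaptive* if $R(z)$ depends only on $z$ and $w_0$.

An MoE transformer of any depth is a routed model. Its attention and router weights form $w_0$, the number $K$ counts the experts in all layers, and $k$ counts the experts used by all tokens that affect the output. The one-layer model of Jelassi et al. is non-adaptive with $k=1$.

A *training rule* is any map, possibly randomized, from the data to the parameters. In particular, the router may be learned. Expected losses are averaged over the data and the rule.

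**Definition 3.3 (Spread routing).** A parameter setting is *$\beta$-spread* if there are $\beta_1,\dots,\beta_K\ge0$ with average at most $\beta$ such that, for a fresh standard Gaussian input $z$,

$$\mathbb P\big(G\subseteq R(z)\big)\le\prod_{j\in G}\beta_j\qquad\text{for every }G\subseteq[K].$$

It is *decorrelated* if it is $(k/K)$-spread.

Call $\gamma_j=\mathbb P(j\in R(z))$ the *load* of expert $j$, so that $\sum_j\gamma_j\le k$. Routing is decorrelated whenever no group of experts fires together with probability above the product of their loads. This holds for every top-1 router. It also holds for a linear top-$k$ router with orthonormal rows on a Gaussian input, whose route is a uniform $k$-subset.

Every parameter setting is $(k/K)^{1/k}$-spread. Indeed, for $1\le|G|\le k$ we have $\mathbb P(G\subseteq R(z))\le\min_{j\in G}\gamma_j\le\prod_{j\in G}\gamma_j^{1/k}$, and concavity bounds the average of the $\gamma_j^{1/k}$.

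A non-adaptive model is *additive* if $f(z)=\sum_{j\in R(z)}f_j(z)$, where $f_j$ depends only on $w_0$ and $w_j$ and includes the gate. The usual top-$k$ layer with a linear readout has this form. Its *energy* is $\frac1n\sum_i\mathbb E\sum_{j\in R(z^i)}f_j(z^i)^2$. For example, convex gates and bounded expert outputs give energy $O(1)$.

### 3.2 MoEs recall from noisy cues by storing copies

**Upper bound on MoE for noisy recall.** We use the one-layer architecture of Jelassi et al., except that the layer averages the $k$ top-scoring experts. As in their construction, attention only averages the tokens and is left out of the parameter count.

**Theorem 3.4.** *Let $C\ln^2n\le m\le n$, $N\le n$ and $k\le K\le n$. There is a training rule for a one-layer MoE transformer with a linear top-$k$ router, one-hidden-layer ReLU experts and $O(\log n)$-bit weights, such that:*

- *each expert has $\lesssim(n/M+m)\ln n$ parameters;*
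- *the expected hinge loss is at most $10^{-4}$, and the expected energy is $\lesssim1$;*
- *if $m\ge2K$, the routing is decorrelated.*

*A dense one-layer transformer reaches the same loss with $O(n\ln n)$ parameters.*

Each example is stored in every expert that gives it a score of about $\sqrt{2\ln M}$ or more. This is roughly the highest threshold at which one of the cue's $k$ experts is still likely to hold the example. The proof is in Appendix B.5.

### 3.3 Experts cannot avoid the cost of the copies

**Lower bound at any depth.** For $a>0$ define

$$q(a,\beta)=(10^5k)^{1/a}\,\beta^{(1-\rho^2)/(1+a\rho^2)}.$$

**Theorem 3.5 (Deep MoEs).** *Suppose that a training rule for a routed model has expected error at most $0.4$ and always outputs $\beta$-spread parameters, where $\beta\ge1/K$. Then for every $a\in(0,1]$,*

$$n\le C\big(S+KB\,q(a,\beta)\big).$$

*In particular:*

*(a) If the routing is decorrelated and $k\le K^{\rho^2(1-\rho^2)/(1+3\rho^2)}$, then $n\lesssim S+BM$.*

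*(b) If the routing is decorrelated, then $n\le C\big(S+KB\,(k^2/K^{1-\rho^2})^{1/(1+\rho^2)}\big)$ for every $k$.*

*(c) With no assumption on the routing, $n\lesssim S+BK^{1-(1-\rho^2)/k}$, where the constant may also depend on $k$.*

The proof keeps a random fraction $q$ of the experts and shows that they still predict the labels. A given cue finds all its experts in the sample with probability only about $q^k$, which is why earlier bounds decay with $k$. We apply hypercontractivity to all subsets of the route at once. This shows that the cues for one stored input have so many different routes that enough of them survive. See Appendix B.2.

**Lower bound for one layer and every $k$.** If the route does not depend on the experts, the surviving cues can be reweighted optimally. This gives the whole curve.

**Theorem 3.6 (Any way of combining experts).** *Suppose that a training rule for a non-adaptive routed model has expected error at most $0.4$ and always outputs decorrelated parameters. Then $n\lesssim S+BM$.*

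**Lower bound for one layer and every router.** For additive layers, a bound on the energy can replace the assumption on routing.

**Theorem 3.7 (Any router).** *Suppose that a training rule for an additive model has expected hinge loss at most $1/4$ and expected energy at most $\Lambda$. Then $n\lesssim S+\Lambda BM$.*

These two theorems are proved in Appendices B.3 and B.4.

### 3.4 Comparison of dense and sparse transformers

**Parameter-matched comparison.** Take $K=n^{\Theta(1)}$ and $m\ge C\ln^2n$, with $Km$ and $S$ at most $n^{1-\Omega(1)}$. Consider either additive models of energy $n^{o(1)}$, or decorrelated non-adaptive models with $m\ge2K$. By Theorems 3.4, 3.6 and 3.7, the least total size of the experts is $n^{1\pm o(1)}K/M$. A dense transformer needs only $\tilde O(n)$ parameters. The two match, up to $n^{o(1)}$, exactly when

$$k\ge K^{1-\rho^2-o(1)}.$$

By Theorem 3.5(b), a decorrelated model of any depth needs $k\ge K^{(1-\rho^2)/2-o(1)}$ to match. By Theorem 3.5(c), no model with bounded $k$ matches.

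**Optimal number of active parameters.** A linear router has $Km$ active parameters, so $K$ cannot grow for free.

**Corollary 3.8.** *Let $C\ln^2n\le m\le n$ and $N\le n$. Consider one-layer additive MoE transformers with a linear top-$k$ router and $O(\log n)$-bit weights, trained to expected hinge loss at most $1/4$ and expected energy $n^{o(1)}$. Up to $n^{o(1)}$ factors, the least number of active parameters is $m(n/m)^{1/(1+\rho)}$. It is $m(n/m)^{1/(1+\rho^2)}$ if the total size must be $n^{1+o(1)}$, and also if $k=1$. For $k=1$ the energy assumption is not needed.*

*Proof.* Let $A\le n$ be the active size and $b$ the size of one expert. Then $K\le A/m$ and $kb\le A$. Theorem 3.7, or Theorem 3.5(a) when $k=1$, gives

$$n^{1-o(1)}\le A+bM\le A(1+M/k).$$

Hence a bound $M/k\le K^{t}n^{o(1)}$ with $t\in[0,1]$ implies $A\ge m(n/m)^{1/(1+t)}n^{-o(1)}$. Now

$$\log_K(M/k)=\begin{cases}\cos\theta\cos(\theta-2\varphi)&\text{if }\varphi\le\theta,\\ \cos^2\varphi&\text{if }\varphi\ge\theta.\end{cases}$$

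This is always at most $\rho$, and it equals $\rho^2$ at $k=1$.

Suppose that $Kb\le n^{1+o(1)}$. Then either $A\ge n^{1-o(1)}$, or $K/M\le n^{o(1)}$. In the second case $(\theta-\varphi)_+\ln K=o(\ln n)$. The displayed exponent is Lipschitz in $\varphi$ and is at most $\rho^2$ for $\varphi\ge\theta$, so we may take $t=\rho^2$.

For the upper bounds, apply Theorem 3.4 with $K=\max\{2,\lceil(n/m)^{1/(1+t)}\rceil\}$. Use $k=\lceil K^{(1-\rho)/2}\rceil$ for $t=\rho$. Use $k=\lceil K^{1-\rho^2}\rceil$ or $k=1$ for $t=\rho^2$. ∎

## 4 Discussion

Jelassi et al. observed that some tasks follow total parameters and others follow active parameters. Noisy recall moves continuously between these two behaviors, although it involves no reasoning. Let $A=kB$ and $P=KB$ be the active and total sizes of the experts. In the three settings above, when $k=K^{o(1)}$, the experts act like a dense model of size about

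$$A^{1-\rho^2}P^{\rho^2}.$$

A gap between sparse and dense models at equal total size can therefore come from variation in how a stored fact is requested.

The results also give a reason to use many small experts. Splitting every expert into $r$ pieces multiplies both $k$ and $K$ by $r$ and leaves $A$ and $P$ unchanged. Once $k$ reaches $K^{1-\rho^2}$, the experts regain their full capacity, up to subpolynomial factors. The price is a larger router.

## A Limitations and future work

For $k\ge2$, our sharp bounds need either decorrelated routing or a small-energy additive layer. We do not claim that (1) holds without both. Trained routers can be correlated across layers, and Theorem 3.5 then applies only with a larger $\beta$. For deep decorrelated models, the exponent of $k$ needed to match a dense model is determined only within a factor of two.

The results concern representation on Gaussian data and are asymptotic in $K$. The hidden factor $e^{C\sqrt{\ln K}}$ is not negligible at practical sizes, and we report no experiments. A natural test is the phone-book task of Jelassi et al. with perturbed name embeddings.

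## B Proofs

### B.1 Tools

We use three published results.

**(T1) Hypercontractivity** (Nelson, 1973). Let $x$ be standard Gaussian, $z$ a cue for $x$, and $E$ a set of Gaussian measure $\gamma$. For every $a>0$,

$$\mathbb E\big[\mathbb P(z\in E\mid x)^{1+a}\big]\le\gamma^{(1+a)/(1+a\rho^2)}.$$

**(T2) Short descriptions generalize** (Xu and Raginsky, 2017, Theorem 1). Let $d_1,\dots,d_n$ be i.i.d., and let $\omega$ be a discrete random variable that may depend on them, with entropy $H(\omega)$ bits. Let $d$ be a copy of $d_1$ independent of $\omega$. For any family of functions $g_\omega$ with values in $[0,1]$,

$$\Big|\mathbb E\,\tfrac1n\textstyle\sum_ig_\omega(d_i)-\mathbb E\,g_\omega(d)\Big|\le\sqrt{H(\omega)/(2n)}.$$

**(T3) Spread lemma** (Frankston et al., 2021). There is an absolute constant $C_0$ with the following property. Let $R$ be a random subset of a finite set, with $|R|\le k$ and $\mathbb P(G\subseteq R)\le q^{|G|}$ for all $G$. Sample each element independently with probability $\min\{1,C_0q\ln(2k)\}$. With probability at least $1/2$, the sample contains a set in the support of $R$.

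Fix a parameter setting and $a>0$. We ignore experts of zero load, since the cues for any given $x$ almost surely avoid them. Put $u=10^{-5}$ and $\lambda=s^2/(1+a\rho^2)\in(0,1)$. Given numbers $\beta_j$ with average at most $\beta$, define

$$q_j=(k/u)^{1/a}\beta_j^\lambda,\qquad q_G=\prod_{j\in G}q_j,\qquad \pi_G(x)=\mathbb P\big(G\subseteq R(z)\mid x\big).$$

Write $\pi_j$ for $\pi_{\{j\}}$. By concavity,

$$\textstyle\sum_jq_j\le K\,q(a,\beta).\tag{2}$$

**Lemma B.1 (Routes stay spread given the stored input).** *Let $x$ be a fresh standard Gaussian and $z$ a cue for it. If the $\beta_j$ satisfy Definition 3.3, then*

$$\mathbb E\sum_{\emptyset\ne G\subseteq R(z)}\big(\pi_G(x)/q_G\big)^a\le2u.$$

*For arbitrary routing, the choice $\beta_j=\gamma_j$ gives $\mathbb E\sum_{j\in R(z)}(\pi_j(x)/q_j)^a\le u$.*

*Proof.* Let $\gamma_G=\mathbb P(G\subseteq R(z))$. The set $G$ contributes $q_G^{-a}\,\mathbb E\,\pi_G(x)^{1+a}$ to the expectation. By (T1), this is at most $q_G^{-a}\gamma_G^{1+a\lambda}$. Since $\gamma_G\le\prod_{j\in G}\beta_j$, it is at most $\gamma_G(u/k)^{|G|}$. Summing over nonempty $G$ gives

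$$\mathbb E(1+u/k)^{|R(z)|}-1\le e^u-1\le2u.$$

For the second claim, sum over singletons only and use $\sum_j\gamma_j\le k$. ∎

**Lemma B.2 (Choice of $a$).** *There is $a>0$ with $K\,q(a,k/K)\lesssim M$. If $k\le K^{\rho^2s^2/(1+3\rho^2)}$, one can take $a\le1$.*

*Proof.* If $\varphi\ge\theta$, take $a=\ln(k/u)$, which gives $q\le e$. Otherwise put $L=\ln K$, so that

$$\ln\frac1{q(a,k/K)}=\frac{L\sin^2\theta\cos^2\varphi}{1+a\cos^2\theta}-\frac{L\sin^2\varphi}{a}-\frac{\ln(1/u)}{a}.$$

Let $a_0=\sin\varphi/(\cos\theta\sin(\theta-\varphi))$. Then $1+a_0\cos^2\theta=\sin\theta\cos\varphi/\sin(\theta-\varphi)$. Hence at $a=a_0$ the first two terms add up to $L\sin^2(\theta-\varphi)=\ln(K/M)$, where the second term is read as zero if $\varphi=0$.

Take $a=\max\{a_0,1/(1+\sqrt L)\}$. Compared with $a_0$, this lowers the first term by at most $\sqrt L$ and does not lower the second. The third term is $O(\sqrt L)$ in absolute value.

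Finally, $a_0\le1$ is equivalent to $\tan\varphi\le\rho s/(1+\rho^2)$, and hence to $\sin^2\varphi\le\rho^2s^2/(1+3\rho^2)$. ∎

**Lemma B.3 (Sampling experts).** *Consider a training rule with expected error at most $0.4$. Suppose that to each possible output $w$ we attach a random set $W\subseteq[K]$, drawn with fresh randomness, and a discrete sketch $\omega$ of $(w,W)$ that includes $w_0$, $W$ and $(w_j)_{j\in W}$. Suppose also that for each $w$ there are weights $\mu_x(R,W)\ge0$ such that:*

1. *$\mu_x(R,W)=0$ unless $R\subseteq W$, and $\omega$ determines the function $(x,R)\mapsto\mu_x(R,W)$;*
2. *$\mathbb E_W\,\mu_x(R,W)\le1$ for all $x$ and $R$;*
3. *the mass $Z(x)=\mathbb E_z[\mu_x(R(z),W)\mid x]$ satisfies $\mathbb E_{x,W}\min\{1,Z(x)\}\ge0.9$ for a fresh Gaussian $x$.*

*Then $n\le200H(\omega)$.*

*Proof.* Define

$$g_\omega(x,y)=\min\Big\{1,\ \mathbb E_z\big[\mu_x(R(z),W)\,\mathbf 1\{yf(z)\le0\}\mid x\big]\Big\}.$$

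This function is determined by $\omega$, even for an adaptive model. One runs the model on $z$ and stops, with contribution zero, as soon as it requests an expert outside $W$.

By property 2, $\mathbb E\frac1n\sum_ig_\omega(x^i,y_i)$ is at most the expected error, and so at most $0.4$.

For every $x$ we have $g_\omega(x,1)+g_\omega(x,-1)\ge\min\{1,Z(x)\}$. By property 3, $g_\omega$ has expectation at least $0.45$ on a fresh example with a uniform label. Now (T2) gives $0.05\le\sqrt{H(\omega)/(2n)}$. ∎

Property 3 concerns only fresh inputs. This is why the lemma tolerates routing that depends on the training data.

### B.2 Proof of Theorem 3.5

For each $w$, fix numbers $\beta_j$ as in Definition 3.3. Let $p_j$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,\max\{q_j,1/K\}\}$. Put each $j$ in $W$ independently with probability $p_j$. Let the sketch also record $p_j$ for $j\in W$, and set

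$$\mu_x(R,W)=\mathbf 1\{R\subseteq W\}\prod_{j\in R}p_j^{-1}.$$

Properties 1 and 2 of Lemma B.3 are immediate.

**The mass.** Either $p_j=1$ or $p_j\ge q_j$, so $0\le p_j^{-1}-1\le q_j^{-1}$. The covariance over $W$ of the weights of two routes $R,R'$ is therefore nonnegative, and equals

$$\prod_{j\in R\cap R'}p_j^{-1}-1=\sum_{\emptyset\ne G\subseteq R\cap R'}\ \prod_{j\in G}(p_j^{-1}-1)\le\sum_{\emptyset\ne G\subseteq R\cap R'}q_G^{-1}.$$

Averaging the right side over the route $R'$ of a cue for $x$ gives

$$\Delta(x,R)=\sum_{\emptyset\ne G\subseteq R}\pi_G(x)/q_G.$$

Call $R$ *good for $x$* if $\Delta(x,R)\le1/400$, and let $Z'(x)\le Z(x)$ be the part of the mass that comes from good routes. Over $W$, the mean of $Z'(x)$ is $\mathbb P(R(z)\text{ is good}\mid x)$. By the covariance bound, its variance is at most $1/400$. Hence

$$\mathbb E_W\min\{1,Z(x)\}\ge\mathbb P(R(z)\text{ is good}\mid x)-1/20.$$

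Since $a\le1$, the map $t\mapsto t^a$ is subadditive, so Lemma B.1 gives $\mathbb E\,\Delta(x,R(z))^a\le2u$. By Markov's inequality, the route fails to be good with probability at most $400^a\cdot2u<0.01$. This proves property 3.

**The sketch.** List $w_0$ and then the members of $W$. Each member takes a continuation bit, an index, a rate and the expert itself, which is at most $4B$ bits in all. By (2), $\mathbb E|W|\le2(Kq(a,\beta)+1)$. Also $Kq(a,\beta)\ge1$, because $\beta\ge1/K$. So

$$H(\omega)\le S+1+16KB\,q(a,\beta),$$

and Lemma B.3 gives the main inequality.

Part (a) follows from Lemma B.2. Part (b) is the case $a=1$, $\beta=k/K$. Part (c) is the case $a=1/(1+\sqrt{\ln K})$, $\beta=(k/K)^{1/k}$. ∎

### B.3 Proof of Theorem 3.6

Take $a$ from Lemma B.2 and write $q=q(a,k/K)$. The route depends only on $z$ and $w_0$. So $w_0$ determines the functions $\pi_G$, and we may choose the $\beta_j$ as functions of $w_0$.

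Give expert $j$ a set of $\lceil q_j/q\rceil$ clones. By (2) there are at most $2K$ clones in all. Sample each clone independently with probability $p=\min\{1,100C_0q\ln(2k)\}$, and let $W$ be the set of experts that have a sampled clone.

Fix $x$. Call a route $R$ *typical* if $\pi_G(x)\le q_G$ for all nonempty $G\subseteq R$. We claim that every family $\mathcal A$ of typical routes satisfies

$$\mathbb P\big(R(z)\in\mathcal A\mid x\big)\le\mathbb P\big(W\text{ contains a member of }\mathcal A\big)+1/20.\tag{3}$$

This is clear if $p=1$, or if the left side is below $1/20$. Otherwise, draw $R(z)$ conditioned on $x$ and on lying in $\mathcal A$, and replace each of its experts by an independent uniform clone. Consider a nonempty set of clones that can occur in the result, and let $G$ be the corresponding set of distinct experts. That set of clones occurs with probability at most

$$20\,q_G\prod_{j\in G}\lceil q_j/q\rceil^{-1}\le(20q)^{|G|}.$$

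By (T3), sampling clones at rate $p/5$ covers a member of $\mathcal A$ with probability at least $1/2$. Sampling at rate $p$ dominates the union of five such independent samples, so it succeeds with probability at least $31/32$. This proves (3).

Now form a flow network with three kinds of edges:

- from the source to each typical route $R$, with capacity $\mathbb P(R(z)=R\mid x)$;
- from each typical $R$ to each set $W'\supseteq R$, with infinite capacity;
- from each set $W'$ to the sink, with capacity $\mathbb P(W=W')$.

By (3) and the max-flow min-cut theorem, a maximum flow $h_x$ has value at least $\mathbb P(R(z)\text{ is typical}\mid x)-1/20$. Take the lexicographically first one, so that the choice is measurable in $x$, and set

$$\mu_x(R,W')=\frac{h_x(R,W')}{\mathbb P(R(z)=R\mid x)\,\mathbb P(W=W')}.$$

The weight is zero when there is no flow from $R$ to $W'$.

These weights are determined by $w_0$, so property 1 holds. The source capacities give property 2. The sink capacities give $Z(x)\le1$, and $\mathbb E_WZ(x)$ is the value of the flow. By Lemma B.1, for a fresh $x$ the route is typical with probability at least $1-2u$. This gives property 3.

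As before, $H(\omega)\le S+1+4B\cdot2Kp$. Lemmas B.2 and B.3 now give $n\lesssim S+BM$. ∎

### B.4 Proof of Theorem 3.7

We may assume $S\le n/100$, since otherwise there is nothing to prove. Take $a$ from Lemma B.2 and $\beta_j=\gamma_j$. Then $q_j$ and $\pi_j$ are determined by $w_0$. Set $f_j(z)=0$ for $j\notin R(z)$.

Let $T_i$ be the indicator that $\pi_j(x^i)\le q_j$ for all $j\in R(z^i)$. The second part of Lemma B.1, together with (T2) for $\omega=w_0$, gives

$$\tfrac1n\textstyle\sum_i\mathbb P(T_i=0)\le u+\sqrt{S/(2n)}\le0.08.$$

Write $X=(x^1,\dots,x^n)$, and define

$$\bar y_i=\mathbb E[y_i\mid X,w_0,y_{<i}],\qquad \bar y_{ij}=\mathbb E[y_i\mid X,w_0,w_j,y_{<i}].$$

By Pinsker's inequality, the squared difference between the means of two laws on $\{\pm1\}$ is at most twice their relative entropy. The chain rule for mutual information then gives

$$\sum_i\mathbb E\,\bar y_i^2\le2S,\qquad\sum_i\mathbb E\big[(\bar y_{ij}-\bar y_i)^2\mid w_0\big]\le2B\quad\text{for every }j.\tag{4}$$

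For the second bound, the chain rule is applied conditionally on each value of $w_0$. We now bound

$$Q=\tfrac1n\textstyle\sum_i\mathbb E\big[T_i\,(y_i-\bar y_i)\,f(z^i)\big]$$

from both sides.

**From below.** Let $\ell_i=(1-y_if(z^i))_+$. We have $(y_i-\bar y_i)f=(1-y_i\bar y_i)\,y_if$ and $0\le1-y_i\bar y_i\le2$. Therefore

$$T_i(y_i-\bar y_i)f(z^i)\ge(1-y_i\bar y_i)-2(1-T_i)-2\ell_i.$$

Since $\mathbb E\,y_i\bar y_i=\mathbb E\,\bar y_i^2$, we get $Q\ge1-0.02-0.16-0.5>1/4$.

**From above.** Expand $f=\sum_jf_j$. The variable $T_if_j(z^i)$ is a function of $X$, $w_0$, $w_j$ and the fresh noise in $z^i$. So $y_i$ may be replaced by $\bar y_{ij}$ in the $j$-th term. Cauchy–Schwarz gives

$$Q^2\le\frac\Lambda n\sum_{i,j}\mathbb E\Big[(\bar y_{ij}-\bar y_i)^2\,T_i\,\mathbf 1\{j\in R(z^i)\}\Big].$$

Given the data and the parameters, $T_i\mathbf 1\{j\in R(z^i)\}$ has mean at most $\pi_j(x^i)\,\mathbf 1\{\pi_j(x^i)\le q_j\}\le q_j$. By (4) and (2),

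$$Q^2\le2\Lambda BK\,q(a,k/K)/n.$$

Thus $n\le32\Lambda BK\,q(a,k/K)\lesssim\Lambda BM$. ∎

### B.5 Proof of Theorem 3.4

Uniform attention followed by multiplication by $\sqrt N$ maps each sequence to a standard Gaussian vector in $\mathbb R^m$, and maps cues to cues. A rational factor within 1% of $\sqrt N$ works equally well, because the routing is scale invariant and the thresholds below have slack. We therefore take $N=1$.

Let $d=\lfloor m/2\rfloor$. For a vector $x$, let $x'$ be its first $d$ coordinates and $x''$ the next $d$. As in Jelassi et al., the router and the experts read disjoint coordinates: the router reads $x'$ and the experts read $x''$.

Put $L=\ln K$ and $\delta=\min\{\rho,1-\rho\}/(4\sqrt L)$. Call an event *negligible* if its probability is $O(n^{-8})$. Fix the labels, an example $i$ and its cue $z$, and write $x=x^i$.

**The router.** If $d\ge K$, use the first $K$ coordinate vectors as the rows, with scores $\sigma_j(x)=x'_j$. This routing is decorrelated. The pairs $(\sigma_j(x),\sigma_j(z))$ are independent standard bivariate normals with correlation $\hat\rho=\rho$.

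If $d<K$, use independent rows $r_j\sim\mathcal N(0,I_d)$, with scores $\sigma_j(x)=\langle r_j,x'\rangle/\|x'\|$. The normalization does not affect which $k$ scores are largest. Given $x'$ and $z'$, the pairs are again independent standard bivariate normals, and their correlation $\hat\rho$ is the cosine of the angle between $x'$ and $z'$. Since $d\delta^2$ is at least a large multiple of $\ln n$, outside a negligible event we have $|\hat\rho-\rho|\le\delta$ and $\|r_j\|^2\le(1+\delta)d$ for all $j$.

In the second case the model stores the rows rounded to multiples of $n^{-12}$. This moves each score by at most $n^{-11}$. It changes the route only if two scores lie within $2n^{-11}$ of each other, which is a negligible event.

In both cases we can write $\sigma_j(x)=\hat\rho\,\sigma_j(z)+\hat s\,\xi_j$, where the $\xi_j$ are independent standard normals, independent of the cue's scores. Outside the negligible event, $\hat\rho$ and $\hat s$ are bounded away from zero and lie within $O(L^{-1/2})$ of $\rho$ and $s$.

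**The experts.** Store an example in expert $j$ if its score $\sigma_j$ is at least $\eta=\sqrt{2\ln M}-C_1$, where the constant $C_1$ is fixed below. Given the router, this happens independently for each example, with probability at most $\exp(-\eta_+^2/(2+2\delta))\lesssim1/M$. This is the Gaussian tail bound in the first case and the spherical cap bound in the second.

By the Chernoff bound, outside a negligible event every expert receives at most $b$ examples, for some $b\lesssim n/M+\ln n$. If this bound or the bound on $\|r_j\|$ fails, the rule sets all trained weights to zero.

Split each expert's examples into groups of equal label and size at most $g=\lfloor\rho^2d/(640\ln n)\rfloor$, without looking at the coordinates $x''$. This takes at most $2+b/g$ groups. For a group $I$ with label $y_I$, set

$$v_I=\sum_{l\in I}\operatorname{sign}\big((x^l)''\big),\qquad h_I(z)=\big(\langle v_I,z''\rangle-t\big)_+-\big(\langle v_I,z''\rangle-t-1\big)_+,\qquad t=\lfloor\rho d/3\rfloor.$$

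The expert outputs $k\sum_Iy_Ih_I$, so its gated contribution is $f_j=\sum_Iy_Ih_I$. It has $O(m+b\ln n)$ parameters, all integers of $O(\log n)$ bits.

Outside a negligible event, $\langle\operatorname{sign}(x''),z''\rangle\ge0.7\rho d$ and $\|z''\|^2\le2d$. The sign vectors of the other examples are uniform and independent of $z''$. By Hoeffding's inequality, they contribute more than $\rho d/4$ in absolute value to a given $\langle v_I,z''\rangle$ with probability at most $2e^{-\rho^2d/(64g)}\le2n^{-10}$. There are at most $n^2$ groups. So, outside a negligible event, $h_I(z)=\mathbf 1\{i\in I\}$ for all of them.

In that case $f(z)=y_iJ$ and $\sum_{j\in R(z)}f_j(z)^2=J$, where $J$ is the number of active experts that store example $i$. Since $|f_j|\le n$ always, negligible events add only $O(n^{-5})$ to the expected hinge loss and energy. It remains to show that $J\ge1$ with high probability and that $\mathbb EJ\lesssim1$.

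**Some active expert stores the example.** We use a standard fact. For each $\varepsilon>0$ there is $C$ such that, for $1\le r\le\max\{1,T/2\}$, the $r$-th largest of $T$ independent standard normals exceeds $\sqrt{2\ln(T/r)}-C$ with probability at least $1-\varepsilon$. This follows from Chebyshev's inequality for the binomial number of normals above that level. Take $\varepsilon=10^{-5}$.

Let $k_*=\min\{k,K^{s^2}\}$ and $\tau=\sqrt{2\ln(K/k_*)}$. By (1),

$$\sqrt{2\ln M}=\rho\,\tau+s\sqrt{2\ln k_*}.$$

We have $k_*\le K/2$ unless $K$ is bounded in terms of $\rho$, and that case is absorbed into the constants. So, with probability at least $1-2\varepsilon$, the cue's top $\lfloor k_*\rfloor$ experts all have $\sigma_j(z)\ge\tau-C$, and one of them has $\xi_j\ge\sqrt{2\ln k_*}-C$. That expert is active and has $\sigma_j(x)\ge\sqrt{2\ln M}-O(1)$. A large enough $C_1$ thus gives $J\ge1$. The expected hinge loss is at most $2\varepsilon+O(n^{-5})\le10^{-4}$.

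**Few active experts store it.** If $\varphi\ge\theta$, then $\mathbb EJ\lesssim K/M=1$. Otherwise $k_*=k$, and we count two kinds of experts.

An active expert with $\sigma_j(z)<\tau$ stores the example only if $\xi_j\ge\sqrt{2\ln k}-O(1)$. The $\xi_j$ are independent of the route, so the expected number of such experts is $\lesssim1$.

For the remaining experts, put $c_1=\sin(\theta-\varphi)/\sin\theta$ and $c_2=\sin\varphi/\sin\theta$. Both lie in $[0,1]$, and $c_1^2+c_2^2+2c_1c_2\rho=1$. If $\sigma_j(z)\ge\tau=\sqrt{2L}\cos\varphi$ and $\sigma_j(x)\ge\eta$, then

$$c_1\sigma_j(z)+c_2\sigma_j(x)\ge\sqrt{2L}-C_1.$$

The left side is a centered normal of variance at most $1+2\delta$, so this event has probability $\lesssim1/K$. Summing over $j$ gives $\mathbb EJ\lesssim1$.

Finally, one MLP of the same form that stores all $n$ examples is a dense layer. It has $O(m+n\ln n)=O(n\ln n)$ parameters and expected hinge loss $O(n^{-5})$. ∎
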